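# The worst-case risk of AIC in Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the series estimator of a signal in Gaussian white noise when the number of terms is chosen by the Akaike Information Criterion (AIC). For every signal and every noise level, its risk is at most $3.568\ldots$ times that of the best fixed truncation. This constant is the smallest possible, and pure noise is least favourable. We then identify, through a variational problem for Brownian motion, the sharp constants in the square-root remainders of the oracle inequalities for AIC. Over Sobolev balls we obtain a two-term expansion of the maximal risk and the limit of the worst-case tail probability of the loss. No rule that selects one model has a smaller leading term, and no fully adaptive selection rule has a second term of smaller order.

**Keywords** AIC · Oracle inequality · Best constant · Sobolev ball · Second-order risk · Random walk

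## 1 Introduction

The criterion of Akaike (1973) is known to be optimal in several senses. Shibata (1981, 1983) and Li (1987) showed that it is asymptotically as good as an oracle when the best model grows with the sample size. Chakrabarti and Ghosh (2006) considered uniform versions of this property in the model

$$dZ(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad 0\le t\le 1,$$

where $W$ is standard Brownian motion. After expansion in an orthonormal basis, one observes

$$y_i=\theta_i+\epsilon_i/\sqrt n,\qquad \epsilon_i \text{ i.i.d. } N(0,1),\quad i\ge 1, \tag{1}$$

and estimates $\theta\in l_2$ under squared $l_2$ loss. They proved that, uniformly over a Sobolev ball, AIC restricted to dimensions at least $m_n\to\infty$ is equivalent in probability to the loss oracle. They also obtained the minimax rate, in probability for unrestricted AIC and in expectation after an upper truncation.

Stronger bounds follow from the non-asymptotic literature. Let $\rho/n$ be the risk of the best fixed truncation. The results of Kneip (1994) on ordered linear smoothers bound the risk of AIC by

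$$(\rho+C\sqrt\rho\,)/n \tag{2}$$

for some absolute constant $C$. Birgé and Massart (2001) give multiplicative oracle inequalities for general families of models. Tibshirani and Rosset (2019) and Cauchois et al. (2021) bound the excess risk through degrees of freedom. These works do not determine the best constants for AIC. Chernousova et al. (2013) remarked, on the basis of simulations, that the remainder in Eq. (2) seemed too large. They showed that it can be reduced by averaging over models, and Bellec and Yang (2020) reduced it to a constant in this way.

In this paper we determine the worst-case behaviour of AIC itself. We first find the best constant in the multiplicative oracle inequality, valid for all $n$ and $\theta$. Next we find the asymptotically best constant in Eq. (2), and its analogue for the loss oracle. This gives the exact rate and constant in the oracle equivalence of Chakrabarti and Ghosh (2006). We then replace their rate theorems by an expansion of the maximal risk over a Sobolev ball. The first term of this expansion can be deduced from Eq. (2), but the second cannot. Finally we prove lower bounds for arbitrary selection rules.

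Section 2 states the theorems, Sect. 3 proves them, and Sect. 4 compares AIC with other estimators.

## 2 Preliminaries, notations and theorems

Model $m$ estimates $\theta_i$ by $y_i$ for $i\le m$ and by zero otherwise. Its AIC score, loss and risk are

$$S(m)=\sum_{m+1}^n y_i^2+\frac{2m}{n},\qquad L_n(m)=\sum_1^m(y_i-\theta_i)^2+\sum_{m+1}^\infty\theta_i^2,\qquad r_m(\theta)=\frac mn+\sum_{m+1}^\infty\theta_i^2 .$$

Let $m^{\rm AIC}$, $m_1$ and $m_0$ be their respective minimizers over $1\le m\le n$. Let $m^l$, $m_1^l$ and $m_0^l$ be the minimizers over $m_n\le m\le n$. Put

$$\rho=n\,r_{m_0}(\theta)\ge 1 .$$

For $q>0$ and $B>0$ define

$$E_q(B)=\Big\{\theta:\sum i^{2q}\theta_i^2\le B\Big\},\qquad M=\{(2q+1)Bn\}^{1/(2q+1)} .$$

Our first result involves the constant

$$c_0=\sum_{j=1}^\infty P(\chi^2_{j+2}>2j)=2.568\ldots$$

It is familiar as the cost of overfitting by AIC when a fixed finite model is true; see Shibata (1976, 1984) and Woodroofe (1982). The only numerical fact about it that we need is $c_0>5/2$. The first twenty terms already sum to $2.509\ldots$

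**Theorem 2.1** *For every $n\ge1$ and every $\theta\in l_2$,*

$$n\,EL_n(m^{\rm AIC})\le 1+c_0+\tfrac72(\rho-1). \tag{3}$$

*Consequently*

$$EL_n(m^{\rm AIC})\le(1+c_0)\,r_{m_0}(\theta). \tag{4}$$

*The constant in Eq. (4) is the best possible: if $\theta=(\theta_1,0,0,\ldots)$, the ratio of the two sides tends to 1 as $n\to\infty$.*

The other results are expressed through a limiting problem. Let $W_1,W_2$ be independent standard Brownian motions on $[0,1]$, and set

$$A=\sqrt2\,W_1,\qquad N=\sqrt2\,W_1+2W_2 .$$

Let $\mathcal G$ be the class of lower semicontinuous functions $g:[0,1]\to(-\infty,\infty]$ that are not identically infinite. For $g\in\mathcal G$, the function $g-N$ almost surely has a unique minimizer $\tau=\tau(g)$, as we show in Sect. 3. Define

$$Y(g)=g(\tau)+A(\tau),\qquad \Lambda(g)=\min_t\{g(t)+A(t)\}.$$

Here $g$, $g-N$ and $g+A$ play the roles of the risk, the AIC score and the loss. Let $\Pi_q$ be the probability measure $2q\,t^{2q-1}dt$ on $[0,1]$, and let $\mathcal G_q=\{g\in\mathcal G:\int g\,d\Pi_q\le0\}$. Put

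$$\kappa=\sup_{g\in\mathcal G,\ \min g=0}EY(g),\qquad \gamma=\sup_{g\in\mathcal G}E\{Y(g)-\Lambda(g)\},$$

$$\kappa_q=\sup_{g\in\mathcal G_q}EY(g),\qquad \Psi_q(x)=\sup_{g\in\mathcal G_q}P\{Y(g)>x\}.$$

We do not have closed forms for these quantities. We shall prove that

$$1.35<\kappa<2.61,\qquad \sqrt{8/\pi}\le\gamma\le\kappa+2/\sqrt\pi,\qquad 2/\sqrt{3\pi}\le\kappa_q\le\kappa. \tag{5}$$

**Theorem 2.2** (a) *If $R=R_n\to\infty$ and $R\le n$, then*

$$\sup_{\theta:\rho\le R} n\{EL_n(m^{\rm AIC})-r_{m_0}(\theta)\}=(\kappa+o(1))\sqrt R,$$

$$\sup_{\theta:\rho\le R} nE\{L_n(m^{\rm AIC})-L_n(m_1)\}=(\gamma+o(1))\sqrt R .$$

(b) *Fix $q$ and $B$. If $m_n\to\infty$ and $m_n=o(M)$, then*

$$\sup_{\theta\in E_q(B)}\frac{EL_n(m^l)}{r_{m_0^l}(\theta)}=1+\frac{\kappa+o(1)}{2\sqrt{m_n}},\qquad \sup_{\theta\in E_q(B)}\frac{EL_n(m^l)}{EL_n(m_1^l)}=1+\frac{\gamma+o(1)}{2\sqrt{m_n}} .$$

**Theorem 2.3** *Fix $q>0$ and $B>0$, and let $n\to\infty$.*

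(a) *The maximal risk of unrestricted AIC satisfies*

$$n\sup_{\theta\in E_q(B)}EL_n(m^{\rm AIC})=M+(\kappa_q+o(1))\sqrt M .$$

(b) *At every continuity point $x$ of the nonincreasing function $\Psi_q$,*

$$\sup_{\theta\in E_q(B)}P\{nL_n(m^{\rm AIC})>M+x\sqrt M\}\to\Psi_q(x).$$

(c) *As $x\to\infty$, we have $x^{-2}\log\Psi_q(x)\to-1/(2v_q)$, where*

$$v_q=\frac{48q^2}{(2q+1)(4q+1)}+\frac{4(3-2q)_+}{2q+1}.$$

A *selection rule* is any function $\tilde m$ of the data, possibly randomized, with values in $\{1,\ldots,n\}$.

**Theorem 2.4** (a) *There is an absolute constant $C$ such that, if $2\le M\le n$, every selection rule satisfies*

$$n\sup_{\theta\in E_q(B)}EL_n(\tilde m)\ge M-C\sqrt M .$$

(b) *If $m^{\rm AIC}$ is replaced by any sequence of selection rules, the two suprema in Theorem 2.2(a) are at least $(2/\sqrt\pi+o(1))\sqrt R$ and $(\sqrt{8/\pi}+o(1))\sqrt R$, respectively.*

(c) *Let $0<q_1<q_2$ and $c,C\ge0$. Suppose that one sequence of selection rules satisfies*

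$$n\sup_{\theta\in E_q(B)}EL_n(\tilde m)\le M+c\sqrt M+C \tag{6}$$

*for $q=q_1,q_2$, all $n$, and all $B$ with $M\le n$. Then*

$$c^2\ge\frac1\pi\int_0^1(t^{2q_1}-t^{2q_2})^2dt>0 .$$

*For every $c>\kappa$ there is a $C$ with which AIC satisfies Eq. (6) for all $q$, $B$ and $n$ such that $M\le n$.*

## 3 Proofs

We work in units of the noise level. Write $\mu_i=\sqrt n\,\theta_i$, $X_i=\mu_i+\epsilon_i$, $\hat m=m^{\rm AIC}$ and

$$T(m)=\sum_{i>m}\mu_i^2,\qquad \rho(m)=m+T(m),\qquad \ell(m)=nL_n(m).$$

Then $\rho=\min_{1\le m\le n}\rho(m)$, and $\hat m$ maximizes $\sum_{i\le m}(X_i^2-2)$. In these units $n$ enters only as the number of candidate models. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\zeta$ for a standard normal variable, and $\|\cdot\|$ for the supremum norm.

*Proof of Theorem 2.1* The proof has three steps.

**Step 1.** We begin with pure noise. Let $\xi_i$ be i.i.d. $\chi_1^2$ variables and let $U_j=\sum_{i\le j}(\xi_i-2)$, $j\ge0$. This walk has drift $-1$ and an almost surely unique maximizer $\nu$. The classical fluctuation identities (Spitzer 1956) state that

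$$EU_\nu=\sum_{j\ge1}j^{-1}E(U_j)_+,\qquad E\nu=\sum_{j\ge1}P(U_j>0).$$

Both series converge, because the terms decay exponentially. Since $E[\chi_j^2;\chi_j^2>x]=jP(\chi^2_{j+2}>x)$, we obtain

$$E\sum_{i\le\nu}\xi_i=EU_\nu+2E\nu=c_0. \tag{7}$$

For $h\ge0$ let $\nu_h=\max\{j:U_j\ge U_\nu-h\}$, so that $\nu_0=\nu$. The next lemma limits how far a signal can move the maximizer. The identity in law in its proof is a case of the time reversal of Tanaka (1989), and we derive it directly.

**Lemma 3.1** *For every $h>0$, $E\nu_h\le E\nu+h+\frac12$.*

*Proof* Let $\sigma_h=\min\{j:U_j<-h\}$, and let $\lambda_h$ be the index of the smallest of $U_0,\ldots,U_{\sigma_h-1}$. We first show that $\nu_h-\nu$ and $\lambda_h$ have the same law.

Let $F_0$ be the unit mass at 0. For $j\ge1$ put

$$F_j(dx)=P(U_1<0,\ldots,U_j<0,\ -U_j\in dx)=P(U_j<U_i\text{ for all }i<j,\ -U_j\in dx).$$

The two expressions agree by reversing the order of the first $j$ steps. Splitting the walk at $\nu$ and at $\nu+j$, and summing over the values of $\nu$, gives

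$$P(\nu_h-\nu=j)=\int_{[0,h]}Q_1(h-x)\,F_j(dx),\qquad Q_1(z)=b\,P\Big(\max_{i\ge1}U_i<-z\Big),$$

where $b=\sum_{k\ge0}P(U_k>U_i\text{ for all }i<k)<\infty$.

The event $\{\lambda_h=j\}$ says that $U_j$ is a record minimum, that $U_j\ge-h$, and that the next record minimum is below $-h$. Hence

$$P(\lambda_h=j)=\int_{[0,h]}Q_2(h-x)\,F_j(dx),\qquad Q_2(z)=P(U_{\sigma_0}<-z).$$

Summing over $j$, with $F=\sum_jF_j$, we get $F*Q_1=F*Q_2=1$ on $[0,\infty)$. Thus $Q_1$ and $Q_2$ have the same Laplace transform. Both are right continuous, so $Q_1=Q_2$, and the two laws agree.

Since $\lambda_h\le\sigma_h-1$, Wald's identity now gives

$$E\nu_h-E\nu\le E\sigma_h-1=h-1+E(-h-U_{\sigma_h}).$$

It remains to show that the mean overshoot is at most $3/2$. Condition on $\sigma_h=j$ and on $U_0,\ldots,U_{j-1}$, and put $w=2-h-U_{j-1}\in(0,2]$. The overshoot is $w-\xi_j$. The variable $\xi_j/w$ has conditional density proportional to $x^{-1/2}e^{-wx/2}$ on $(0,1)$, and the mean of this density decreases in $w$. At $w=2$, integration by parts shows that the mean is $\frac12-1/(eJ)$, where

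$$J=\int_0^1x^{-1/2}e^{-x}dx\ge2\Big(1-\frac13+\frac1{10}-\frac1{42}\Big)>\frac4e .$$

So the mean is at least $1/4$, and the conditional mean overshoot is at most $3w/4\le3/2$. □

**Step 2.** We now bound the cost of overfitting for an arbitrary signal. Put $k=m_0$ and $T=T(k)$, so that $\rho=k+T$. Let $k+u$ minimize $S$ over $\{k,\ldots,n\}$. Either $\hat m<k$ or $\hat m=k+u$. In both cases

$$\ell(\hat m)\le\sum_{i\le k}\epsilon_i^2+T+\sum_{k<i\le k+u}\epsilon_i^2+\sum_{\hat m<i\le k}\mu_i^2. \tag{8}$$

The law of $u$ depends only on the law of the independent variables $X_{k+i}^2$, $1\le i\le n-k$. By the Poisson representation of the noncentral $\chi^2$ law, they can be realized as $\xi_i+\eta_i$. Here the $\eta_i$ are independent of each other and of the $\xi$'s, and $\eta_i$ is $\chi^2_{2P_i}$ with $P_i$ Poisson of mean $\mu_{k+i}^2/2$ and $\chi_0^2=0$. The sum $H=\sum_{i\le n-k}\eta_i$ satisfies

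$$EH\le T,\qquad P(H>0)\le T/2 .$$

In this realization $u$ maximizes $U_j+\sum_{i\le j}\eta_i$ over $0\le j\le n-k$. If $\nu\le n-k$, then $U_u+H\ge U_\nu$, so $u\le\nu_H$. If $\nu>n-k$, then $u\le\nu_H$ trivially. As $H$ is independent of the walk, Lemma 3.1 yields

$$Eu\le E\nu+EH+\tfrac12P(H>0)\le E\nu+\tfrac54T .$$

On the original probability space,

$$\sum_{k<i\le k+u}\epsilon_i^2\le2u+\max_{j\ge0}\sum_{k<i\le k+j}(\epsilon_i^2-2),$$

and the maximum has the law of $U_\nu$. By Eq. (7),

$$E\sum_{k<i\le k+u}\epsilon_i^2\le c_0+\tfrac52T. \tag{9}$$

**Step 3.** We bound the cost of underfitting and conclude. If $\hat m<i\le k$, then $S(\hat m)\le S(k)$ implies $\sum_{j=i}^kX_j^2\le2(k-1)$. Put $t_i=\sum_{j=i}^k\mu_j^2$. Projecting $(X_i,\ldots,X_k)$ on the direction of its mean gives

$$P(\hat m<i)\le\Phi\big(\sqrt{2(k-1)}-\sqrt{t_i}\big).$$

Since $\mu_i^2=t_i-t_{i+1}$ and the bound decreases in $t_i$,

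$$E\sum_{\hat m<i\le k}\mu_i^2\le\int_0^\infty\Phi\big(\sqrt{2(k-1)}-\sqrt t\big)dt=E\big(\sqrt{2(k-1)}-\zeta\big)_+^2\le2(k-1)+1 .$$

For $k\ge3$ this is at most $\frac52(k-1)$. For $k=1$ the sum is empty. For $k=2$ its mean is at most $\mu_2^2\,\Phi(\sqrt2-|\mu_2|)$, which is at most 2. Indeed, this is clear if $|\mu_2|\le\sqrt2$. If $|\mu_2|=\sqrt2+x$ with $x>0$, use $\Phi(-x)\le\frac12e^{-x^2/2}$ and $\mu_2^2\le4+2x^2\le4e^{x^2/2}$. Thus in all cases

$$E\sum_{\hat m<i\le k}\mu_i^2\le\tfrac52(k-1). \tag{10}$$

Equations (8)–(10) give $E\ell(\hat m)\le\rho+c_0+\frac52(\rho-1)$, which is Eq. (3). Equation (4) follows because $\rho\ge1$ and $1+c_0>7/2$.

If $\theta=(\theta_1,0,\ldots)$, then $\rho=1$. With $\xi_i=\epsilon_{i+1}^2$ we have $\ell(\hat m)=\epsilon_1^2+\sum_{i\le u}\xi_i$, and $u\uparrow\nu$ as $n\to\infty$. Monotone convergence and Eq. (7) give $E\ell(\hat m)\to1+c_0$. □

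*Proof of Theorem 2.2* We describe all limit laws of the loss, along arbitrary sequences of signals, and then optimize over them.

**Step 1.** We first establish a moment bound. Put

$$a(m)=\sum_{i\le m}(\epsilon_i^2-1),\qquad d(m)=-2\sum_{i>m}\mu_i\epsilon_i .$$

Then $\ell(m)=\rho(m)+a(m)$, and $\hat m$ minimizes $\rho(m)-a(m)-d(m)$. The following lemma is a version of the bounds of Kneip (1994).

**Lemma 3.2** *There is an absolute constant $C$ such that, for $m=\hat m$ and for $m=m_1$,*

$$E\{\rho(m)-\rho\}^2+E\{\ell(m)-\rho\}^2\le C\rho .$$

*Proof* Define

$$\Delta=\max_{1\le m\le n}\Big\{|a(m)|+|d(m)|-\frac{\rho(m)-\rho}2\Big\}\ge0,\qquad \Delta_s=\max_{m:\rho(m)\le s}\{|a(m)|+|d(m)|\}.$$

If $\rho(m)\le s$, then $m\le s$ and $T(m)\le s$. Doob's inequality, applied forwards to $a$ and backwards to $d$, gives $E\Delta_s^6\le Cs^3$ for $s\ge\rho$.

Let $s_j=2^j\rho$. If $j\ge2$ and $s_{j-1}<\rho(m)\le s_j$, then $(\rho(m)-\rho)/2\ge s_j/8$. Therefore

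$$E\Delta^2\le E\Delta_{s_1}^2+\sum_{j\ge2}E[\Delta_{s_j}^2;\Delta_{s_j}>s_j/8]\le E\Delta_{s_1}^2+\sum_{j\ge2}(8/s_j)^4E\Delta_{s_j}^6\le C'\rho .$$

For $m=\hat m$ or $m=m_1$, comparison with $m_0$ gives $\rho(m)-\rho\le2\Delta+(\rho(m)-\rho)/2$. Hence $\rho(m)-\rho\le4\Delta$ and $|a(m)|\le3\Delta$, which proves the lemma. □

**Step 2.** We collect some facts about the limiting problem.

The minimizer $\tau(g)$ is almost surely unique. To see this, take rationals $0\le s<t\le1$, and condition on $N$ up to time $s$ and on its increments after time $t$. If the minima of $g-N$ over $[0,s]$ and over $[t,1]$ are finite, their difference is a constant plus the continuous variable $N(t)-N(s)$. So they almost surely differ.

Recall that functions $h_j$ on a compact interval $\Gamma$-converge to $g$ if, for each $t$,

(i) $\liminf h_j(t_j)\ge g(t)$ whenever $t_j\to t$, and

(ii) $h_j(t_j)\to g(t)$ for some sequence $t_j\to t$.

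Every sequence of extended-real functions on the interval has a $\Gamma$-convergent subsequence, and the limit is lower semicontinuous (Dal Maso 1993, Chaps. 6 and 8). Properties (i) and (ii), with compactness, immediately give the following stability property.

(S) Let $z$ be continuous and let $g-z$ have a finite minimum. Then $\inf(h_j-z)\to\min(g-z)$. If $g-z$ has a unique minimizer $\tau$, and $t_j$ minimizes $h_j-z$ up to $o(1)$, then $t_j\to\tau$ and $h_j(t_j)\to g(\tau)$.

For $g\in\mathcal G$, the Lipschitz functions $g_j(t)=\min_s\{g(s)+j|s-t|\}$ have the same minimum as $g$. They increase to $g$, and hence $\Gamma$-converge to it. For every $g\in\mathcal G$ we also have

$$|Y(g)-\min g|\le2\|N\|+\|A\|,\qquad |\Lambda(g)-\min g|\le\|A\| .$$

By (S) and dominated convergence,

$$Y(g_j)\to Y(g),\qquad \Lambda(g_j)\to\Lambda(g)\qquad\text{almost surely and in mean}. \tag{11}$$

**Step 3.** We now connect the discrete and the limiting problems. Let

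$$I=\{1\le m\le n:\rho(m)\le\rho+\rho^{3/4}\}.$$

Define the *risk profile* $h$ on $[0,2]$ by $h(m/\rho)=(\rho(m)-\rho)/\sqrt\rho$ for $m\in I$, and $h=\infty$ elsewhere.

**Lemma 3.3** *Take any sequence of pairs $(n,\mu)$ with $\rho\to\infty$ whose risk profiles $\Gamma$-converge to $g$. Then $g=\infty$ on $(1,2]$, its restriction to $[0,1]$ belongs to $\mathcal G$, and $\min g=0$. Moreover*

$$\rho^{-1/2}\big(\ell(\hat m)-\rho,\ \ell(m_1)-\rho\big)\to\big(Y(g),\Lambda(g)\big)$$

*in distribution, and the means converge.*

*Proof* The assertions about $g$ follow from $\min h=0$ and $h(t)\ge(t-1)\sqrt\rho$. By Lemma 3.2, both $\hat m$ and $m_1$ lie in $I$ with probability tending to one. For convergence in distribution we may therefore restrict both minimizations to $I$.

We may assume that $d(m)=2\beta(T(m))$ for a standard Brownian motion $\beta$. To arrange this, set $\epsilon_i=\{\beta(T(i))-\beta(T(i-1))\}/\mu_i$ when $\mu_i\ne0$, and take the remaining $\epsilon_i$ independent of $\beta$. Interpolate $a$ linearly, and for $0\le t\le 2$ put

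$$a_\rho(t)=\rho^{-1/2}a(\rho t),\qquad \beta_\rho(t)=\rho^{-1/2}\beta(\rho t).$$

By Donsker's theorem $a_\rho$ converges weakly to a Brownian motion $A$ with variance parameter 2. Each $\beta_\rho$ is a standard Brownian motion. So the pair is tight.

The two components are asymptotically independent. A fixed linear combination of values of $a_\rho$ has the form $\sum b_j(\epsilon_j^2-1)$ with $\max|b_j|\to0$. A fixed linear combination of values of $\beta_\rho$ has the form $\sum p_j\epsilon_j+p_0\zeta$, where $\zeta$ is independent of the $\epsilon$'s and $p_0^2+\sum p_j^2$ is a constant. The joint characteristic function is that of the first combination multiplied by

$$\exp\Big\{-\frac{p_0^2}2-\sum_j\frac{p_j^2}{2(1-2\mathrm ib_j)}\Big\}.$$

This factor converges to the characteristic function of the second combination.

The restricted minimizers and their losses are functions of $(a_\rho,\beta_\rho)$. By Skorokhod's representation we may thus assume that $(a_\rho,\beta_\rho)\to(A,\beta_*)$ uniformly and almost surely, where $\beta_*$ is a standard Brownian motion independent of $A$.

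For $m\in I$ and $t=m/\rho$ we have $|T(m)/\rho-(1-t)_+|\le\rho^{-1/4}$. Hence, uniformly on $I$,

$$\frac{\rho(m)-\rho-a(m)-d(m)}{\sqrt\rho}=h(t)-N(t)-2\beta_*(1)+o(1),\qquad \frac{\ell(m)-\rho}{\sqrt\rho}=h(t)+A(t)+o(1),$$

where $N(t)=A(t)+2\{\beta_*((1-t)_+)-\beta_*(1)\}$. On $[0,1]$ the pair $(A,N)$ has the law specified in Sect. 2. Property (S) gives the convergence in distribution, and Lemma 3.2 gives uniform integrability. □

Conversely, every Lipschitz profile is produced by some signal.

**Lemma 3.4** *Let $g$ be Lipschitz on $[0,1]$, let $K\to\infty$ and let $n\ge K$. For large $K$ there is a signal $\mu$ with*

$$T(m)=\big\{K-m+\sqrt K\,g(\min(m/K,1))\big\}_+,\qquad m\ge0. \tag{12}$$

*It satisfies $\mu_i^2\le2$ for all $i$, $\mu_i=0$ for $i>2K$, and $\rho=K+\sqrt K\min g+O(1)$. Moreover*

$$K^{-1/2}\big(\ell(\hat m)-K,\ \ell(m_1)-K\big)\to\big(Y(g),\Lambda(g)\big)$$

*in distribution, and the means converge.*

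*Proof* The expression in braces decreases by $1+O(K^{-1/2})$ at each step. So $\mu_i^2=T(i-1)-T(i)$ defines a signal with the stated bounds. We have

$$\rho(m)=\max\{m,\ K+\sqrt K\,g(\min(m/K,1))\},$$

and the second entry is the maximum when $1\le m\le K-\sqrt K\|g\|$. Every $t\in[0,1]$ is within $O(K^{-1/2})$ of $m/K$ for such an $m$. This gives the formula for $\rho$. It also verifies (i) and (ii) for the risk profiles, with limit $g-\min g$ on $[0,1]$. Now apply Lemma 3.3, noting that adding a constant to $g$ adds that constant to $Y(g)$ and $\Lambda(g)$. □

**Step 4.** We prove Eq. (5), except for the lower bound on $\gamma$, which is proved with Theorem 2.4. The centred process $A-N/3$ is independent of $N$, so

$$EY(g)=E\{g(\tau)+N(\tau)/3\}.$$

Also $\max N$ has the law of $\sqrt6\,|\zeta|$. If $g(t_0)=\min g=0$, then $g(\tau)\le N(\tau)-N(t_0)$. Hence $\kappa\le\frac43E\max N<2.61$.

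For the function with $g(0)=0$ and $g=c\sqrt6$ on $(0,1]$,

$$EY(g)=2\sqrt6\,\{c\,\Phi(-c)+\varphi(c)/3\},$$

which exceeds $1.35$ at $c=0.6$. The choice $g=0$ gives $\kappa_q\ge\frac13E\max N=2/\sqrt{3\pi}$. Every $g\in\mathcal G_q$ has $\min g\le0$, so $\kappa_q\le\kappa$. Finally, $Y(g)\ge\Lambda(g)\ge\min g+\min A$ gives $0\le\gamma\le\kappa+2/\sqrt\pi$.

**Step 5.** We complete the proof. For every $\eta>0$ there is a $C_\eta$ such that, for all $n$ and $\mu$,

$$E\ell(\hat m)-\rho\le(\kappa+\eta)\sqrt\rho+C_\eta,\qquad E\{\ell(\hat m)-\ell(m_1)\}\le(\gamma+\eta)\sqrt\rho+C_\eta. \tag{13}$$

Otherwise there would be a sequence violating one of these inequalities with $C_\eta=1,2,\ldots$ Lemma 3.2 would force $\rho\to\infty$, and Lemma 3.3 would give a contradiction along a $\Gamma$-convergent subsequence.

Equation (13) gives the upper bounds in (a). For the lower bounds, apply Lemma 3.4 with $K=R-\sqrt R$ and any Lipschitz $g$ with $\min g=0$. Then $\rho\le R$ for large $R$. By Eq. (11), such functions suffice in the suprema defining $\kappa$ and $\gamma$.

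For (b), delete the first $m_n-1$ coordinates. Lower truncated AIC becomes unrestricted AIC for the remaining sequence, with $n-m_n+1$ candidate models. Let $\rho'$ be the value of $\rho$ in this reduced problem. By Lemma 3.2, each denominator in (b), multiplied by $n$, equals $(m_n+\rho')(1+O(m_n^{-1/2}))$ uniformly in $\theta$. The differences between the numerators and the denominators are bounded by Eq. (13) for the reduced problem. The upper bounds now follow from

$$\frac{\sqrt{\rho'}}{m_n+\rho'}\le\frac1{2\sqrt{m_n}} .$$

For the lower bounds, place the signal of Lemma 3.4, with $K=m_n$ and $\min g=0$, after $m_n-1$ zeros. Then $\rho'=m_n+O(1)$. Also $\sum i^{2q}\mu_i^2=O(m_n^{2q+1})=o(n)$, so $\theta\in E_q(B)$ for large $n$. Taking the supremum over $g$ completes the proof. □

*Proof of Theorem 2.3*

**Step 1.** We translate the Sobolev constraint into a constraint on the risk profile. By Fubini's theorem and the definition of $M$,

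$$\sum_i i^{2q}\mu_i^2=\int_0^\infty T(\lfloor x\rfloor)\,d(x^{2q}),\qquad nB=\int_0^M(M-x)\,d(x^{2q}). \tag{14}$$

Moreover $\rho(\lceil x\rceil)\le x+1+T(\lfloor x\rfloor)$. So, if $\theta\in E_q(B)$ and $M\le n$,

$$\rho\le\int_0^1\rho(\lceil Mt\rceil)\,\Pi_q(dt)\le M+1. \tag{15}$$

Take any sequence of signals in $E_q(B)$. Pass to a subsequence along which $(M-\rho)/\sqrt M\to\delta\in[0,\infty]$.

If $\delta=\infty$, Lemma 3.2 shows that $(\ell(\hat m)-M)/\sqrt M$ tends to $-\infty$ in probability, and so does its mean.

If $\delta<\infty$, then $\rho/M\to1$, and we may assume that the risk profiles $\Gamma$-converge to some $g$. For $0<t\le1$,

$$\liminf\frac{\rho(\lceil Mt\rceil)-\rho}{\sqrt\rho}\ge g(t).$$

This follows from (i) when $\lceil Mt\rceil\in I$, and otherwise the ratio exceeds $\rho^{1/4}$. Fatou's lemma and Eq. (15) give $\int g\,d\Pi_q\le\delta$, that is, $g-\delta\in\mathcal G_q$. By Lemma 3.3, $(\ell(\hat m)-M)/\sqrt M$ converges in distribution to $Y(g-\delta)$, and its mean converges too.

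Applied to nearly maximizing sequences, this proves the upper bound in (a). It also bounds the upper limit in (b) by the left limit $\Psi_q(x-)$.

**Step 2.** We prove the matching lower bounds. Let $g$ be Lipschitz with $\int g\,d\Pi_q<0$, and use the signal in Eq. (12) with $K=M$. For a constant $C$ depending on $g$,

$$T(\lfloor x\rfloor)=M-x+\sqrt M\,g(x/M)+O(1)\qquad\text{for }x\le M-C\sqrt M .$$

Further, $T(\lfloor x\rfloor)$ is $O(\sqrt M)$ for $|x-M|\le C\sqrt M$, and it vanishes for larger $x$. By Eq. (14),

$$\sum i^{2q}\mu_i^2=nB+M^{2q+1/2}\int g\,d\Pi_q+O(M^{2q})\le nB$$

for large $n$. Thus $\theta\in E_q(B)$. Lemma 3.4 gives the asymptotic lower bound $EY(g)$ for the coefficient of $\sqrt M$ in (a), and the lower bound $P\{Y(g)>x\}$ in (b).

For arbitrary $g\in\mathcal G_q$, apply this to $g_j-1/j$ and use Eq. (11). Parts (a) and (b) follow.

**Step 3.** We prove (c). For $g\in\mathcal G_q$,

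$$g(\tau)-N(\tau)\le\int(g-N)\,d\Pi_q\le-\int N\,d\Pi_q .$$

Hence $Y(g)\le\max_tV(t)$, where $V(t)=A(t)+N(t)-\int N\,d\Pi_q$. This centred Gaussian process has variance

$$\begin{aligned}\operatorname{Var}V(t)&=\int_0^t\{2(1+s^{2q})^2+4s^{4q}\}\,ds+\int_t^16(1-s^{2q})^2ds\\&=\frac{48q^2}{(2q+1)(4q+1)}-4t+\frac{16\,t^{2q+1}}{2q+1}.\end{aligned}$$

The variance is convex in $t$. Its maximum is therefore attained at some $t^*\in\{0,1\}$, and it equals $v_q$. The inequality of Borell (1975),

$$P(\max V>E\max V+x)\le e^{-x^2/(2v_q)},\qquad x>0,$$

gives the upper bound in (c).

For the lower bound, fix $\eta>0$. The variable $V(t^*)$ is a continuous linear functional of $(W_1,W_2)$ with variance $v_q$. So there is an absolutely continuous planar path $w$, starting at 0, on which this functional equals $1+2\eta$ and for which $\int|w'|^2=(1+2\eta)^2/v_q$. Let $A_w,N_w$ be the corresponding paths of $A,N$, and put

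$$g(t)=N_w(t)-\int N_w\,d\Pi_q+\eta|t-t^*|-\eta .$$

Then $xg\in\mathcal G_q$ for all $x>0$. The function $g-N_w$ has the unique minimizer $t^*$, and $g(t^*)+A_w(t^*)=1+\eta$. By continuity there is a uniform neighbourhood $O$ of $w$, not depending on $x$, such that $(W_1,W_2)/x\in O$ implies $Y(xg)>x$. Schilder's theorem (Dembo and Zeitouni 1998, Sect. 5.2) gives

$$\liminf_{x\to\infty}x^{-2}\log P\{(W_1,W_2)/x\in O\}\ge-\frac12\int|w'|^2=-\frac{(1+2\eta)^2}{2v_q}.$$

Letting $\eta\to0$ completes the proof. □

*Proof of Theorem 2.4* For (a), take $\mu_i=1$ for $i\le\lfloor M\rfloor-1$ and $\mu_i=0$ otherwise. Then $\theta\in E_q(B)$ and $\rho=\lfloor M\rfloor-1$. By Lemma 3.2, every selection rule satisfies $E\ell(\tilde m)\ge E\ell(m_1)\ge\rho-C\sqrt\rho$.

For (b) and (c), fix an integer $K\le n$. Give $\mu_1,\ldots,\mu_K$ independent $N(0,1)$ priors and set the other $\mu_i$ to zero. Write $\mathbb E$ for expectation over both the prior and the noise. For $m\le K$,

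$$\ell(m)=\sum_{i\le K}\mu_i^2+\sum_{i\le m}(X_i^2-2X_i\mu_i).$$

The posterior mean of $\mu_i$ is $X_i/2$, so every term of the last sum has posterior mean zero. Also $\ell(m)\ge\ell(K)$ for $m>K$. Thus, for every selection rule,

$$\mathbb E\,\ell(\tilde m)\ge\mathbb E\,\ell(\min(\tilde m,K))=K. \tag{16}$$

For (b), take $K=\lfloor R\rfloor$. The prior is then supported on $\{\rho\le R\}$. By Donsker's theorem, with Doob's inequality for uniform integrability,

$$K-\mathbb E\rho=\mathbb E\max_{1\le m\le K}\sum_{m<i\le K}(1-\mu_i^2)=\Big(\frac2{\sqrt\pi}+o(1)\Big)\sqrt K,$$

$$K-\mathbb E\,\ell(m_1)=\mathbb E\max_{1\le m\le K}\sum_{i\le m}(\mu_i^2-\epsilon_i^2)=\big(\sqrt{8/\pi}+o(1)\big)\sqrt K .$$

Together with Eq. (16), this proves (b). Applied to AIC, it also gives the remaining inequality $\gamma\ge\sqrt{8/\pi}$ of Eq. (5).

For (c), put

$$D_j=\Big\{(2q_j+1)\sum_{i\le K}i^{2q_j}\mu_i^2\Big\}^{1/(2q_j+1)},\qquad D=\min(D_1,D_2).$$

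Thus $D_j$ is the value of $M$ for the smallest ball $E_{q_j}(B)$ containing $\theta$. If $D\le n$, Eq. (6) bounds $E\ell(\min(\tilde m,K))$ by $D+c\sqrt D+C$. In any case this expectation is at most $K+\sum\mu_i^2$. Letting $n\to\infty$ in Eq. (16), with $K$ fixed, gives

$$K\le\mathbb ED+c\sqrt{\mathbb ED}+C. \tag{17}$$

By Jensen's inequality, $\mathbb ED_j\le K+1$. Hence $\mathbb ED\le K+1-\frac12\mathbb E|D_1-D_2|$. As $K\to\infty$, a Taylor expansion gives

$$D_j=K+\sum_{i\le K}(i/K)^{2q_j}(\mu_i^2-1)+O_p(1).$$

The central limit theorem and Fatou's lemma now yield

$$\liminf_{K\to\infty}\frac{\mathbb E|D_1-D_2|}{2\sqrt K}\ge\Big\{\frac1\pi\int_0^1(t^{2q_1}-t^{2q_2})^2dt\Big\}^{1/2}.$$

Substitution in Eq. (17) proves the lower bound on $c$. The assertion about AIC follows from Eqs. (13) and (15). □

## 4 Discussion

*The two truncations.* Equations (3) and (15) give the explicit bound

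$$n\sup_{\theta\in E_q(B)}EL_n(m^{\rm AIC})\le1+c_0+\tfrac72M\qquad\text{whenever }M\le n,$$

with no upper truncation. Chakrabarti and Ghosh (2006) observed that their lower truncation cannot be dropped, because of signals carried by the first coordinate. Theorem 2.1 shows that, in terms of the risk ratio, such signals are asymptotically the worst in all of $l_2$. Theorem 2.2(b) gives the exact inefficiency that remains after truncating at $m_n$.

*Comparison with other estimators.* The best nonrandom truncation, chosen with knowledge of $q$ and $B$, has maximal risk

$$\min_m\Big\{\frac mn+\frac B{(m+1)^{2q}}\Big\}=\Big(1+\frac1{2q}\Big)^{2q/(2q+1)}\frac Mn\,(1+o(1)).$$

So AIC has a strictly smaller leading constant, although it uses neither $q$ nor $B$. The minimax risk over all estimators is $\{q/(q+1)\}^{2q/(2q+1)}(M/n)(1+o(1))$ by Pinsker (1980). Theorem 2.4(a) shows that the gap between this value and the risk of AIC is shared by every rule that selects one model and then uses least squares.

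The square-root remainder in Eq. (2) is likewise a cost of selection, by Theorem 2.4(b). That selection can be inferior to averaging is known in other settings; see Juditsky et al. (2008). Our extremal signals in Eq. (12) have a long run of coefficients at the noise level. Cui and Yang (2026) show that such coefficients also govern the gap between the oracle risks of selection and averaging.

*The source of large losses.* The exponent $v_q$ changes form at $q=3/2$. For $q<3/2$ the variance of $V$ is largest at $t^*=1$, and the exponent is attained when AIC keeps nearly all of the first $M$ coefficients. For $q>3/2$ it is largest at $t^*=0$, and the exponent is attained when AIC discards nearly all of them.
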